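# Generic Uniqueness and Smoothed Polynomial Conditioning for Inverse Eigenvalue Problems with Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the real symmetric inverse eigenvalue problem for $A_0+c_1A_1+\cdots+c_nA_n$, of order $n\ge3$. The matrices $A_1,\dots,A_n$ are arbitrary, provided that they are linearly independent and not all traceless. We prove that one multiple eigenvalue generically makes the solution globally unique. Outside two explicit exceptional families of $A_1,\dots,A_n$, almost every solvable problem with a multiple prescribed eigenvalue has exactly one real solution. With distinct eigenvalues, almost every solvable problem has at least two. We also estimate the inverse Jacobian matrices that existing convergence theorems assume to be bounded. After a random rotation of the eigenvectors at scale $\varepsilon$, which changes only $A_0$, the inverse is bounded with high probability by a polynomial in $n$ and $1/\varepsilon$, times an explicit constant determined by $A_1,\dots,A_n$. This gives a corresponding convergence radius for Aishima's algorithm with a randomized initial basis. For a fixed problem, we determine exactly when a nonsingular Jacobian matrix exists.

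## 1 Introduction

Fix real symmetric matrices $A_0,\dots,A_n$ of order $n\ge 3$ and real numbers $\lambda_1^*\le\dots\le\lambda_n^*$, not all equal. Write
$$\Lambda^*=\mathrm{diag}(\lambda_1^*,\dots,\lambda_n^*),\qquad \mathcal Ac=\sum_{j=1}^nc_jA_j,\qquad A(c)=A_0+\mathcal Ac .$$
The inverse eigenvalue problem asks for $c\in\mathbb R^n$ such that $A(c)$ has the same eigenvalues as $\Lambda^*$; see [6, 10] for applications. We denote the real symmetric matrices by $S^n$, the traceless ones by $S_0^n$, and the vectors with zero sum by $\mathbb R^n_0$. Spaces of matrices carry the Frobenius inner product, and $\|\cdot\|$ is the Euclidean or operator norm.

Newton's method and its relatives [1, 10, 18] solve linear systems with the Jacobian matrix
$$[J(X)]_{ij}=x_i^{\mathrm T}A_jx_i,\qquad\text{that is,}\qquad J(X)c=\mathrm{diag}\big(X^{\mathrm T}(\mathcal Ac)X\big),$$
where $X=[x_1,\dots,x_n]$ approximates an eigenvector matrix. We assume that

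**(A)** $A_1,\dots,A_n$ are linearly independent and not all traceless.

Without (A), $J(X)$ is singular for every orthogonal $X$. Under (A), the space $V=\mathrm{span}(A_1,\dots,A_n)$ has dimension $n$, and $W=V\cap S_0^n$ has dimension $n-1$.

Multiple eigenvalues cause two known difficulties. The problem is overdetermined, so that it is unsolvable for almost all data [10, 17]. Moreover, when it is solvable, $J(X)$ is singular for some eigenvector matrices of the solution [10]. Aishima [1] showed that his algorithm converges quadratically near any one eigenvector matrix with nonsingular $J(X)$, within a radius inversely proportional to $\|J(X)^{-1}\|$. This leaves open whether such an $X$ exists, how large $\|J(X)^{-1}\|$ is, and whether the solution found is the only one.

In this paper, we address these questions without any genericity assumption on $A_1,\dots,A_n$, which in applications are fixed by the model. A problem has the solution $c^*$ exactly when
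$$A_0=X\Lambda^*X^{\mathrm T}-\mathcal Ac^*\quad\text{for some }X\in O(n). \tag{1}$$
We fix $c^*$ and call this problem $P(X)$. "Almost every solvable problem" refers to the Haar measure of $X$. Our results are as follows.

- If $X$ is a random perturbation at scale $\varepsilon$ of any orthogonal matrix, then with probability $1-\delta$, the norm $\|J(X)^{-1}\|$ is at most of order $\kappa n^3/(\varepsilon^2\delta)$, up to a logarithm. Here $\kappa$ is an explicit constant determined by $A_1,\dots,A_n$ (Theorem 1).
- If $\Lambda^*$ has a multiple eigenvalue, almost every solvable problem has a unique real solution, unless $W$ belongs to one of two explicit families. Both exceptions do occur, and the conclusion fails for distinct eigenvalues (Theorem 2).
- For a fixed problem, a formula gives the largest rank of $J(X)$ over the eigenvector matrices (Theorem 3).

The singular Jacobian matrices, which obstruct convergence proofs, are the source of uniqueness. Their left null vectors generically provide a matrix that commutes with $A(c)$ for every solution $c$.

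Section 2 estimates the Jacobian matrices, and Section 3 proves uniqueness. Section 4 treats fixed problems and the convergence radius. Section 5 discusses earlier work, Section 6 gives examples, and Section 7 concludes.

## 2 Estimates of the Jacobian matrices

In Lemmas 1–3, $W$ is any subspace of $S^n_0$ of dimension $n-1$. For $X\in O(n)$, define
$$D_X:W\to\mathbb R^n_0,\quad D_XB=\mathrm{diag}(X^{\mathrm T}BX),\qquad f(X)=\det D_X,\qquad \nu(X)=\|D_X^{-1}\| .$$
The determinant is taken in fixed orthonormal bases, and $\nu=\infty$ where $f=0$. Since $\|D_X\|\le1$, we have $\nu\ge1$. The letter $C$ denotes absolute constants.

We shall reduce the estimate of $\nu$ to order three, so we begin with that case. For a pair of indices $a$, let $G_a(\theta)$ be the Givens rotation in that coordinate plane, and put $\partial_ah(R)=\frac{d}{d\theta}h(RG_a(\theta))|_{\theta=0}$.

**Lemma 1.** *Let $U\subset S^3_0$ have dimension two, and let $g=g_U$ be the corresponding determinant $f$, restricted to $SO(3)$. Put $F_a=(g,\frac12\partial_ag)$ and $\|\nabla F_a\|^2=\sum_b\|\partial_bF_a\|^2$.*

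*(i) The Haar average of $g^2$ is at least $1/35$.*

*(ii) Along each circle $RG_a(\theta)$, both $\|F_a\|$ and $\|\nabla F_a\|$ are constant, and $g=\|F_a\|\cos(2\theta+\theta_0)$ for some $\theta_0$.*

*(iii) There is an absolute constant $c_0>0$ such that, at every $R$, either $|g|\ge c_0$ or $\|\nabla F_a\|\ge c_0$ for some $a$.*

*Proof.* The group $SO(3)$ acts on $S_0^3$ by conjugation, and hence on $\bigwedge^2S^3_0$. Let $\omega=B_1\wedge B_2$ for an orthonormal basis of $U$, and let $\omega_0$ be the analogous vector for the traceless diagonal matrices. With suitable orientations,
$$g(R)=\langle R\,\omega_0,\omega\rangle .$$

By the Clebsch–Gordan rule, $\bigwedge^2S_0^3$ is the sum of irreducible representations of dimensions 3 and 7. The commutator map $\gamma(B\wedge B')=[B,B']$ onto the skew matrices is equivariant. Its kernel $\mathcal K$ is therefore the 7-dimensional summand, and $\omega_0\in\mathcal K$.

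For $\Omega=E_{12}-E_{21}$, where the $E_{jk}$ are matrix units, the operator $B\mapsto[\Omega,B]$ on $S_0^3$ has eigenvalues $0,\pm\mathrm i,\pm2\mathrm i$. The number $\|\gamma^*\Omega\|^2$ is half its squared Frobenius norm, namely $5$. Since $\|\Omega\|_F^2=2$, Schur's lemma gives $\gamma\gamma^*=\frac52I$. Diagonalizing $B_1$ shows that $\|[B_1,B_2]\|_F^2\le2$. Thus the projection of $\omega$ onto $\mathcal K$ satisfies
$$\|\omega_{\mathcal K}\|^2=1-\tfrac25\|[B_1,B_2]\|_F^2\ge\tfrac15. \tag{2}$$
By irreducibility, the average of $g^2$ is $\|\omega_{\mathcal K}\|^2/7$. This proves (i).

Let $\{i,j,k\}=\{1,2,3\}$, $H_i=I-3E_{ii}$ and $S_{jk}=E_{jk}+E_{kj}$. The vector $\omega_0$ is a multiple of $(E_{jj}-E_{kk})\wedge H_i$. Conjugation by $G_{jk}(\theta)$ fixes $H_i$ and rotates the pair $(E_{jj}-E_{kk},S_{jk})$ through $2\theta$. Hence $F_a(RG_a(\theta))$ is obtained from $F_a(R)$ by a rotation through $\pm2\theta$ that does not depend on $R$. Since right translations are isometries of $SO(3)$, (ii) follows.

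Let $L_a$ be the generator of the action of $G_a$. Then $L_{jk}\omega_0$ is a nonzero multiple of $S_{jk}\wedge H_i$, and
$$L_{ij}(S_{jk}\wedge H_i)=\pm S_{ik}\wedge H_i\pm3\,S_{jk}\wedge S_{ij}.$$
Sorting terms by the number of off-diagonal factors, we find $1+3+3$ independent vectors among $\omega_0$, $L_a\omega_0$ and $L_bL_a\omega_0$. These vectors therefore span $\mathcal K$. Their inner products with $R^{-1}\omega_{\mathcal K}$ are $g(R)$, $\partial_ag(R)$ and $\partial_b\partial_ag(R)$. Now (iii) follows from (2). □

Next, let $n\ge3$, $f(X)\ne0$, and let $\tau$ be a set of three indices. Write $\mathbb R_0^\tau$ for the vectors in $\mathbb R^n_0$ supported on $\tau$, and put $W_\tau=D_X^{-1}\mathbb R^\tau_0$. The $\tau\times\tau$ submatrices of $X^{\mathrm T}BX$ for $B\in W_\tau$ form a two-dimensional space $U\subset S_0^3$.

Let $R\in SO(3)$ act on the columns indexed by $\tau$. Then $D_{XR}$ maps $W_\tau$ into $\mathbb R_0^\tau$, and the induced map $W/W_\tau\to\mathbb R^n_0/\mathbb R^\tau_0$ does not depend on $R$. Orienting $U$ suitably, we get
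$$f(XR)=h\,g_U(R),\qquad h>0\text{ independent of }R. \tag{3}$$
We set $g_\tau(XR)=g_U(R)$. This defines $g_\tau$ on every coset $X\cdot SO(3)$ on which $f\not\equiv0$, independently of the base point.

**Lemma 2.** *If $n\ge3$ and $f(X)\neq0$, then*
$$\nu(X)^2\le n+\frac32\sum_{|\tau|=3}g_\tau(X)^{-2}. \tag{4}$$

*Proof.* For $\varphi\in\mathbb R^n_0$, the matrix $X^{\mathrm T}(D_X^{-1}\varphi)X$ has diagonal $\varphi$. Write its $(j,k)$ entry, $j\neq k$, as $\langle o^{jk},\varphi\rangle$ with $o^{jk}\in\mathbb R_0^n$. Then
$$\nu(X)^2\le\|D_X^{-1}\|_F^2=n-1+2\sum_{j<k}\|o^{jk}\|^2 .$$

Let $\Pi_\tau$ be the orthogonal projection onto $\mathbb R^\tau_0$. The inverse of the map $\mathrm{diag}:U\to\mathbb R_0^\tau$ has singular values $s_1,s_2\ge1$ with $s_1s_2=1/|g_\tau|$. Hence
$$2\sum_{\{j,k\}\subset\tau}\|\Pi_\tau o^{jk}\|^2=s_1^2+s_2^2-2\le s_1^2s_2^2=g_\tau^{-2}.$$

For $o\in\mathbb R^n_0$ and $\mu=(o_j+o_k)/2$, we have
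$$\|\Pi_{\{i,j,k\}}o\|^2=\tfrac12(o_j-o_k)^2+\tfrac23(o_i-\mu)^2,$$
$$\|o\|^2\le\sum_l(o_l-\mu)^2=\tfrac12(o_j-o_k)^2+\sum_{i\ne j,k}(o_i-\mu)^2 .$$
Thus $\|o^{jk}\|^2\le\frac32\sum_{\tau\supset\{j,k\}}\|\Pi_\tau o^{jk}\|^2$. Summing over $j<k$ gives (4). □

We now specify the random model. Call a random $X\in O(n)$ *$L$-diffuse* if it has a density $\rho$ with respect to Haar measure such that
$$\rho(Y)\le\frac L{2\pi}\int_0^{2\pi}\rho(YG(\theta))\,d\theta$$
for every $Y$ and for the rotations $G(\theta)$ in every plane. In that case, for a uniform angle $\theta$ independent of $X$ and any Borel set $E$,
$$\mathbb P(X\in E)\le L\,\mathbb P(XG(\theta)\in E). \tag{5}$$
Since all planes are allowed, the property is preserved when $X$ is multiplied on the right by an independent orthogonal matrix.

A Haar distributed matrix is 1-diffuse. For $X_0\in O(n)$ and $0<\varepsilon\le1$, the *perturbation of $X_0$ at scale $\varepsilon$* has density
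$$\rho(X)\propto\exp\big(-\|X-X_0\|_F^2/2\varepsilon^2\big). \tag{6}$$
Along any circle, (6) is proportional to $e^{k\cos(\theta-\theta_0)}$ with $0\le k\le2/\varepsilon^2$. The ratio of its mean to its maximum is at least $\frac1{2\pi}\int_{-\varepsilon}^{\varepsilon}e^{-\theta^2/\varepsilon^2}d\theta\ge\varepsilon/5$. So (6) is $(5/\varepsilon)$-diffuse.

This perturbation is small. A covering argument shows that a Frobenius ball of radius $\varepsilon$ in $O(n)$ has Haar measure at least $(\varepsilon/3\sqrt n)^{n^2}$. Hence $\|X-X_0\|_F=O(n\varepsilon\sqrt{\log(n/\varepsilon)})$ with high probability.

**Lemma 3.** *Let $n\ge2$. For every $W$, we have $\min_X\nu(X)\le3n^{3/2}$, and $f\ne0$ almost everywhere. If $X$ is $L$-diffuse, then*
$$\mathbb P(\nu(X)>t)\le Cn^3L^2\,\frac{\log t}{t}\qquad(t\ge2). \tag{7}$$

*Proof.* For $n=2$, we have $1/\nu=|\cos(2\theta+\theta_0)|$ along each circle, and the claims follow from (5). Let $n\ge3$.

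Suppose first that $f\not\equiv0$. By (3) and Lemma 1(i), integration over each coset gives
$$\int_{f\ne0}f^2g_\tau^{-2}\,dX\le35\int f^2\,dX .$$
Averaging (4) with weight $f^2$, we find an $X$ with $\nu(X)^2\le n+\frac32\cdot35\binom n3\le9n^3$. In other words,
$$\|B\|_F\le3n^{3/2}\|\mathrm{diag}(X^{\mathrm T}BX)\|\qquad(B\in W).$$
The subspaces with $f(I)\neq0$ are dense in the Grassmannian, and $O(n)$ is compact. Passing to a limit, we obtain such an $X$ for every $W$. Since $f$ is a polynomial that is unchanged by changing the sign of a column, it is nonzero almost everywhere.

To prove (7), fix $\tau$ and apply the notation of Lemma 1 to $g=g_\tau$ on each coset. Let $E_a$ be the event $\|\nabla F_a\|\ge c_0$.

If $E_a$ holds and $\|F_a\|\le s$, then some component $u$ of $F_a$ and some $b$ satisfy $|u|\le s$ and $|\partial_bu|\ge c_0/\sqrt6$. Along a circle in direction $b$, the function $u$ is a trigonometric polynomial of degree at most four. It has at most eight arcs of monotonicity, so these two inequalities hold on a set of angles of length at most $Cs$. By (5),
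$$\mathbb P(E_a,\ \|F_a\|\le s)\le CLs .$$

Apply (5) again, in direction $a$, and use Lemma 1(ii). For $0<s\le1$,
$$\mathbb P(E_a,\ |g|\le s)\le L\,\mathbb E\big[1_{E_a}\min(1,s/\|F_a\|)\big]\le L\Big(s+\int_s^1\frac{CLs}{v}\,dv\Big).$$
Together with Lemma 1(iii), this yields
$$\mathbb P(|g_\tau|\le s)\le CL^2s\log(e/s)\qquad(0<s\le1),$$
the range $s\ge c_0$ being trivial. Consequently,
$$\mathbb E\min(1,s^2g_\tau^{-2})\le s^2+\int_{s^2}^1\mathbb P\big(|g_\tau|\le s/\sqrt v\big)\,dv\le CL^2s\log(e/s).$$

We may assume $t^2\ge2n$, since otherwise (7) is trivial for large $C$. Put $s=\sqrt3/t$. By (4), $\nu>t$ implies $\sum_\tau\min(1,s^2g_\tau^{-2})\ge1$. Markov's inequality gives (7). □

To pass from $D_X$ to $J(X)$, we measure the two parts of assumption (A) by
$$\sigma=\min_{\|c\|=1}\|\mathcal Ac\|_F,\qquad \eta=\max_{B\in V,\ \|B\|_F=1}\mathrm{tr}\,B,\qquad\text{and put}\quad\kappa=\frac{\sqrt n}{\sigma\eta}.$$

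**Theorem 1.** *Assume (A). Some $X\in O(n)$ satisfies $\|J(X)^{-1}\|\le9\kappa n^{3/2}$. If $X$ is $L$-diffuse, then*
$$\mathbb P\big(\|J(X)^{-1}\|>3\kappa t\big)\le Cn^3L^2\,\frac{\log t}t\qquad(t\ge2).$$
*In particular, this holds with $L=5/\varepsilon$ for the perturbation (6) of any $X_0$.*

*Proof.* Let $\|J(X)c\|\le1$ and $B=\mathcal Ac$. Then $|\mathrm{tr}\,B|\le\sqrt n$. Choose $E\in V$ with $\|E\|_F=1$ and $\mathrm{tr}\,E=\eta\le\sqrt n$. The matrix $B_0=B-(\mathrm{tr}\,B/\eta)E$ lies in $W$, and $\|D_XB_0\|\le2\sqrt n/\eta$. Therefore
$$\sigma\|c\|\le\|B\|_F\le(1+2\nu(X))\sqrt n/\eta .$$
Thus $\|J(X)^{-1}\|\le3\kappa\nu(X)$, and Lemma 3 applies. □

## 3 Uniqueness analysis

We return to $W=V\cap S_0^n$, and call it *exceptional* in the following two cases.

- **(E1)** $W=\{ev^{\mathrm T}+ve^{\mathrm T}:v\perp e\}$ for some unit vector $e$.
- **(E2)** $n=4$ and $W=\{B\in S^4_0:BK=KB\}$ for some skew-symmetric orthogonal $K$.

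In (E2), $W$ is the real form of the traceless Hermitian matrices of order two.

We write $B(u)=u^{\mathrm T}Bu$. If all these forms vanish on a hyperplane $e^\perp$, then every $B\in W$ equals $ev^{\mathrm T}+ve^{\mathrm T}$ for some $v$. The trace and the dimension then force (E1). We use standard facts on semialgebraic sets from [3].

**Lemma 4.** *Let $n\ge4$. If the restrictions of the forms in $W$ to each plane span a space of dimension at most two, then (E1) holds.*

*Proof.* Fix a nonzero $B\in W$. It is traceless, hence indefinite. Let $Z=\{u:B(u)=0\}$. For $B',B''\in W$, the restrictions of $B,B',B''$ to $\mathrm{span}(u,v)$ are dependent. For $u,v\in Z$, this says
$$(u^{\mathrm T}Bv)\,\big(B'(u)B''(v)-B'(v)B''(u)\big)=0. \tag{8}$$

Suppose $\mathrm{rank}\,B\ge3$. The form $B$ is then an irreducible polynomial that changes sign, so it generates the ideal of $Z$ [3, Theorem 4.5.1]. In particular, $Z$ is irreducible and spans $\mathbb R^n$. The first factor in (8) does not vanish identically on the irreducible set $Z\times Z$, so the second does. A nontrivial combination of $B'$ and $B''$ therefore vanishes on $Z$ and is a multiple of $B$. This contradicts $\dim W\ge3$.

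Hence $B(u)=\ell_1(u)\ell_2(u)$ with independent linear forms. On $\ker\ell_1\times\ker\ell_2$, the first factor in (8) is $\frac12\ell_2(u)\ell_1(v)$, so the second factor vanishes there. Thus evaluation at $u\in\ker\ell_1$ and evaluation at $v\in\ker\ell_2$ are always dependent functionals on $W$.

If $W$ vanished on neither hyperplane, all these evaluations would be multiples of one functional. Its kernel would have dimension at least two and consist of multiples of $\ell_1\ell_2$, which is impossible. So $W$ vanishes on a hyperplane. □

The next lemma is the key to uniqueness.

**Lemma 5.** *Suppose that $W$ is not exceptional. For almost every $X\in O(n)$, there is a matrix $\Phi\in S^n$ that is orthogonal to $W$, has $n$ distinct eigenvalues, and has $x_3,\dots,x_n$ among its eigenvectors.*

*Proof.* It suffices to work on $SO(n)$, where a polynomial vanishes either identically or only on a null set.

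Let $T$ be the $n$-dimensional space of traceless matrices $\Psi\oplus\mathrm{diag}(\varphi_3,\dots,\varphi_n)$ with $\Psi\in S^2$. Where $f(X)\ne0$, the orthogonal projection of $X^{\mathrm T}WX$ onto $T$ is a hyperplane. Cofactors give a nonzero normal vector
$$N(X)=\Psi\oplus\mathrm{diag}(\varphi_3,\dots,\varphi_n)$$
whose entries are polynomials in $X$. Put $\Phi=XN(X)X^{\mathrm T}$, so that $\Phi\perp W$. Since $D_X$ is onto, $N(X)$ is not diagonal. Hence $\Psi$ has two distinct eigenvalues.

Suppose that $\Phi$ has a multiple eigenvalue on a set of positive measure. Then one of the polynomials $\varphi_i-\varphi_j$ or $\det(\Psi-\varphi_jI)$ vanishes identically. A signed permutation of $x_3,\dots,x_n$ permutes the $\varphi_j$ and leaves $\Psi$ unchanged, up to a common nonzero factor. So all polynomials of the same kind vanish identically.

If $n\ge4$ and $\varphi_3\equiv\dots\equiv\varphi_n$, then $\Phi-\varphi_3I$ is nonzero, orthogonal to $W$, and supported on $\mathrm{span}(x_1,x_2)$. The hypothesis of Lemma 4 then holds for almost every plane, and by continuity for every plane. This gives (E1).

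Otherwise, almost everywhere, the $\varphi_j$ are distinct and each is an eigenvalue of $\Psi$. Hence $n\le4$.

*The case $n=3$.* Here $\Phi-\varphi_3I=\pm zz^{\mathrm T}$ with $0\ne z\in\mathrm{span}(x_1,x_2)$. Thus almost every plane contains a common nonzero root of the two forms spanning $W$. The two conics have infinitely many common points, so by Bézout's theorem the forms have a common factor. As they are not proportional, their greatest common divisor is a real linear form. This gives (E1).

*The case $n=4$.* Here $\Phi$ is traceless with two double eigenvalues, so it is a multiple of a traceless symmetric involution.

Identify $\mathbb R^4$ with the quaternions. For imaginary quaternions $a,b$, send $a\otimes b$ to the map $x\mapsto axb$. This identifies $\mathbb R^3\otimes\mathbb R^3$ with $S_0^4$, isometrically up to a constant. The multiples of traceless symmetric involutions correspond to the tensors $a\otimes b$. Thus $W$ is spanned by three independent bilinear forms in $(a,b)$, and $\Phi$ defines a point of their common zero set $Z\subset\mathbb{RP}^2\times\mathbb{RP}^2$.

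For a fixed point of $Z$, the matrices $X$ with $x_3$ and $x_4$ in its two different eigenspaces form a set of dimension three. These sets cover almost all of $SO(4)$, which has dimension six. Hence $\dim Z\ge3$.

Polynomials without a common factor have a common zero set of codimension at least two. So the three forms have a common factor. By their independence, it is linear in $a$ alone or in $b$ alone. Therefore $W=a_0\otimes\mathbb R^3$ or $W=\mathbb R^3\otimes b_0$, with $a_0$ or $b_0$ of unit length. This is (E2), with $Kx=a_0x$ or $Kx=xb_0$.

In every case $W$ is exceptional, contrary to the assumption. □

We can now prove the uniqueness theorem.

**Theorem 2.** *Assume (A), $n\ge3$, and that $\Lambda^*$ is not scalar. The following hold for almost every $X\in O(n)$.*

*(a) If $\Lambda^*$ has a multiple eigenvalue and $W$ is not exceptional, then $c^*$ is the only solution of $P(X)$ in $\mathbb R^n$.*

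*(b) If $\Lambda^*$ has $n$ distinct eigenvalues, then $P(X)$ has a second real solution.*

*(c) $P(X)$ has a second real solution in case (E1), and also in case (E2) if $\Lambda^*$ has at least three distinct eigenvalues.*

*Proof.* Let $\mathcal O=\{X\Lambda^*X^{\mathrm T}:X\in O(n)\}$ and $M=X\Lambda^*X^{\mathrm T}$. The solutions of $P(X)$ correspond bijectively to the matrices $M'\in\mathcal O$ with $M'-M\in W$.

The tangent space of $\mathcal O$ at $M$ is $T_M=\{[\Omega,M]:\Omega^{\mathrm T}=-\Omega\}$. Its orthogonal complement consists of the symmetric matrices commuting with $M$. The elements of $X^{\mathrm T}T_MX$ have zero diagonal, so
$$f(X)\ne0\quad\Longrightarrow\quad T_M\cap V=T_M\cap W=\{0\}. \tag{9}$$

(a) Relabel the eigenvalues so that $\lambda_1^*=\lambda_2^*$. The set of $M\in\mathcal O$ admitting a second solution is semialgebraic. Suppose that it has positive measure. A semialgebraic choice of a second solution is then $C^1$ on some nonempty open set $\mathcal U\subset\mathcal O$. This gives a $C^1$ map $\psi:\mathcal U\to\mathcal O$ with
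$$0\ne\psi(M)-M\in W .$$
Differentiation shows that $T_M+W\subset T_{\psi(M)}+W$.

Take $X$ such that $M\in\mathcal U$, $f(X)\ne0$, and the conclusion of Lemma 5 holds. By (9), $T_M+W$ has dimension $\dim\mathcal O+\dim W$. Hence
$$T_M+W=T_{\psi(M)}+W .$$
Since $\lambda_1^*=\lambda_2^*$, the matrix $\Phi$ commutes with $M$, so it is orthogonal to this space. It therefore commutes with $\psi(M)$ too.

The eigenvalues of $\Phi$ are distinct, and it has an eigenvector matrix $Y=XG_{12}(\theta)$. This $Y$ must diagonalize both $M$ and $\psi(M)$. Thus
$$Y\Delta Y^{\mathrm T}\in W, \tag{10}$$
where $\Delta$ is one of the finitely many nonzero differences between $\Lambda^*$ and a diagonal rearrangement of $\Lambda^*$.

This holds for a set of $X$ of positive measure. So, for some such $\Delta$, the set of $Y$ satisfying (10) has codimension at most one in $O(n)$. Let $\mathcal O_\Delta$ be the orbit of $\Delta$. Since $Y\mapsto Y\Delta Y^{\mathrm T}$ is a fiber bundle over $\mathcal O_\Delta$,
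$$\dim(\mathcal O_\Delta\cap W)\ge\dim\mathcal O_\Delta-1 .$$
The set on the left lies in a sphere of $W$, which has dimension $n-2$. On the other hand, if $q_1,q_2,\dots$ are the multiplicities of $\Delta$, then $\dim\mathcal O_\Delta=\sum_{a<b}q_aq_b\ge n-1$. Equality holds only for the multiplicities $n-1$ and $1$.

It follows that $\Delta$ has these multiplicities, and that $\mathcal O_\Delta\cap W$ contains an open part of the sphere. The polynomial $\mathrm{tr}\,B^3$ is then constant on this connected sphere. Being odd, it vanishes there. But a nonzero traceless matrix with multiplicities $n-1$ and $1$ has $\mathrm{tr}\,\Delta^3\ne0$ for $n\geq3$. This contradiction proves (a).

(b) The projection $\mathcal O\to S^n/V$ maps a compact manifold to a vector space of the same dimension $n(n-1)/2$. Its degree modulo two is zero, so every regular value has an even number of preimages. By (9) and Lemma 3, the projection is a local diffeomorphism almost everywhere. By Sard's theorem, almost every $M$ is therefore mapped to a regular value.

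(c) In case (E1), put $R=I-2ee^{\mathrm T}$ and $v=Me-(e^{\mathrm T}Me)e$. Then
$$RMR-M=-2(ev^{\mathrm T}+ve^{\mathrm T})\in W .$$
This is nonzero unless $e$ is an eigenvector of $M$, which happens only on a null set.

In case (E2), write $M=M_++M_-$, where the symmetric matrices $M_+$ and $M_-$ commute and anticommute with $K$, respectively. If $u$ is a unit eigenvector of $M_-$, so is $Ku$. Thus $R=I-2uu^{\mathrm T}-2(Ku)(Ku)^{\mathrm T}$ commutes with $K$ and $M_-$, and $RMR-M\in W$.

Suppose $RMR=M$, and let $x$ be an eigenvector of a simple eigenvalue of $M$. Then $\mathrm{span}(x,Kx)$ is an eigenspace of $R$, so $Kx$ is an eigenvector of $M$. Conditionally on $x$, the restriction of $M$ to $x^\perp$ is a Haar conjugate of a nonscalar matrix. So this event also has probability zero. □

## 4 Convergence analysis

We first consider a fixed problem with a solution $c^*$. Let its distinct eigenvalues have multiplicities $p_1,\dots,p_m$, and let $X_1,\dots,X_m$ be orthonormal bases of the eigenspaces. The eigenvector matrices are $X=[X_1Q_1,\dots,X_mQ_m]$ with $Q_a\in O(p_a)$. Put $B_a(c)=X_a^{\mathrm T}(\mathcal Ac)X_a$. For $S\subset\{1,\dots,m\}$, define
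$$N(S)=\{c:\ \mathrm{tr}\,B_a(c)=0\text{ for all }a,\quad B_a(c)=O\text{ for }a\in S\}.$$
These spaces do not depend on the chosen bases.

**Theorem 3.** *(a) The minimum over all eigenvector matrices satisfies*
$$\min_X\dim\ker J(X)=\max_S\Big(\dim N(S)-\sum_{a\notin S}(p_a-1)\Big), \tag{11}$$
*and it is attained for almost all $Q_1,\dots,Q_m$. In particular, a nonsingular $J(X)$ exists if and only if $\dim N(S)\le\sum_{a\notin S}(p_a-1)$ for every $S$.*

*(b) Suppose that a nonsingular $J(X)$ exists and that exactly one eigenvalue is multiple, with multiplicity $p$. Let $\beta=\min_X\|J(X)^{-1}\|$. For a uniformly random eigenvector matrix,*
$$\mathbb P\big(\|J(X)^{-1}\|>3\|\mathcal A\|\beta^2t\big)\le Cp^3\,\frac{\log t}{t}\qquad(t\ge2).$$

*Proof.* (a) On $N(S)$, the rank of $J(X)$ is at most $\sum_{a\notin S}(p_a-1)$. This proves "$\ge$" in (11).

For any subspace $U\subset S_0^p$, the map $B\mapsto\mathrm{diag}(Q^{\mathrm T}BQ)$ has rank $\min(\dim U,p-1)$ on $U$ for almost every $Q$. This is trivial for $p=1$. Otherwise, apply Lemma 3 to a space of dimension $p-1$ that contains $U$ or is contained in it.

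For $S\subset\{r+1,\dots,m\}$, let
$$N_r(S)=\{c\in N(S):\mathrm{diag}(Q_a^{\mathrm T}B_a(c)Q_a)=0\text{ for }a\le r\}.$$
Fix $Q_1,\dots,Q_{r-1}$ and take $U=B_r(N_{r-1}(S))$. For almost every $Q_r$, we obtain
$$\dim N_r(S)=\max\big(\dim N_{r-1}(S\cup\{r\}),\ \dim N_{r-1}(S)-(p_r-1)\big).$$
Since $N_0(S)=N(S)$ and $N_m(\emptyset)=\ker J(X)$, this recursion and Fubini's theorem give (11) and its attainment almost everywhere.

(b) Let $\bar X$ attain $\beta$, and let the multiple eigenvalue have index $a$. Since $J(\bar X)$ is bijective, $\dim N(\emptyset)=p-1$. For $z\in N(\emptyset)$,
$$\|z\|\le\beta\|J(\bar X)z\|\le\beta\|B_a(z)\|_F .$$
Thus $B_a(N(\emptyset))\subset S_0^p$ has dimension $p-1$. With $\nu=\nu(Q_a)$ defined for this space, we have $\|z\|\le\beta\nu\|J(X)z\|$.

Let $\|J(X)c\|\le1$ and $c'=J(\bar X)^{-1}J(X)c$, so that $\|c'\|\le\beta$. The block traces do not depend on the eigenvector matrix, so $z=c-c'$ belongs to $N(\emptyset)$. Using $\|\mathcal A\|\beta\ge1$, we get
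$$\|c\|\le\beta+\beta\nu(1+\|\mathcal A\|\beta)\le3\|\mathcal A\|\beta^2\nu .$$
Now apply (7) with order $p$ and $L=1$. □

We apply these estimates to the algorithm of [1]. One step, from a matrix $X$, is the following.

1. Put $R=X^{\mathrm T}X$ and solve $J(X)c=d$, where $d_i=\lambda_i^*R_{ii}-x_i^{\mathrm T}A_0x_i$.
2. Put $F_{ij}=[R-I]_{ij}/2$ if $\lambda_i^*=\lambda_j^*$, and $F_{ij}=(\lambda_j^*R_{ij}-x_i^{\mathrm T}A(c)x_j)/(\lambda_j^*-\lambda_i^*)$ otherwise.
3. Replace $X$ by $X(I-F)$.

Define
$$r(b)=\frac{\min_{\lambda_i^*\ne\lambda_j^*}|\lambda_i^*-\lambda_j^*|}{18n\|\Lambda^*\|\Big(1+b\sqrt{n\sum_{j=1}^n\|A_j\|^2}\Big)} .$$
Let $Y$ be the eigenvector matrix of $A(c^*)$ nearest to the initial matrix $X^{(0)}$ in the Frobenius norm. Theorem 1 of [1] and its proof give the following. If $\|J(Y)^{-1}\|\le b$ and $\|X^{(0)}-Y\|\le r(b)$, then the distance from $X^{(k)}$ to the eigenvector matrices tends to zero quadratically, and $c^{(k)}\to c^*$.

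Given an approximation $\widehat X$, we start from $X^{(0)}=\widehat XQ$. Here $Q$ is independent and Haar distributed among the orthogonal matrices commuting with $\Lambda^*$. Let $\mathrm{dist}(\widehat X)$ be the Frobenius distance from $\widehat X$ to the eigenvector matrices of $A(c^*)$.

**Corollary 1.** *Assume (A), and let $t\ge2$.*

*(a) Consider $P(X)$ with an $L$-diffuse $X$. Let $\widehat X$ depend measurably on $X$, with $\mathrm{dist}(\widehat X)\le r(3\kappa t)$. Then the algorithm converges quadratically, in the above sense, with probability at least $1-Cn^3L^2(\log t)/t$.*

*(b) For a fixed problem as in Theorem 3(b), if $\mathrm{dist}(\widehat X)\le r(3\|\mathcal A\|\beta^2t)$, the same holds with probability at least $1-Cp^3(\log t)/t$.*

*Proof.* If $\widehat Y$ is the eigenvector matrix nearest to $\widehat X$, then $Y=\widehat YQ$ is nearest to $X^{(0)}$, at the same distance. Given the problem, $Y$ is uniformly distributed among the eigenvector matrices. So (b) follows from Theorem 3(b). In (a), $Y=XQ'$ with $Q'$ independent of $X$. Hence $Y$ is $L$-diffuse, and Theorem 1 applies. □

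## 5 Comparison with previous work

For multiple eigenvalues, Friedland, Nocedal and Overton [10] analyze the unmodified methods assuming that the inverse Jacobian matrices stay bounded along the iteration. Sun and Sun [19] assume that all relative generalized Jacobian matrices are nonsingular; see also [18] for related methods. Aishima [1] needs only one nonsingular matrix. Theorem 3 decides when this last hypothesis can be met, and Corollary 1 bounds the resulting radius in advance.

The qualitative fact that $\det J\not\equiv0$ under (A) is due to Helmke, Rosenthal and Wang [11, Lemma 3.4], who state it for complex orthogonal matrices, following [12]. Their proof uses successive small perturbations and gives no estimate. General smoothed bounds such as [4] control the distance to an algebraic set of singular inputs. Here that distance does not by itself control $\|J(X)^{-1}\|$, because $J$ depends nonlinearly on $X$ and may degenerate to higher order.

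Two ideas in Section 2 have precedents. Rotations in low-dimensional subspaces were used by Rudelson and Vershynin [16] for the sum of a fixed matrix and a random orthogonal matrix. Averaging with a squared determinant as weight is the idea of volume sampling [2]. What we add is inequality (4), whose constants are uniform in $W$. The criterion in Theorem 3 has the form of Rado's theorem [15], which does not apply directly because the vectors in each eigenspace must be orthonormal.

Results on the number of solutions mostly point to non-uniqueness. The complex additive problem generically has $n!$ solutions [9]. Isospectral diagonal perturbations are studied over algebraically closed fields in [7], and over the reals in [14]. Theorem 2(b) uses a familiar degree argument, as in [13, 14], and is included for contrast.

The passage from equal tangent spaces to a common normal vector in Theorem 2(a) follows the stress argument in generic global rigidity [8] and its analogue for secant varieties [5]. Such arguments need a nondegenerate normal vector. Lemma 5 supplies one for every non-exceptional $W$. We know of no earlier theorem that derives global uniqueness from a multiple eigenvalue for general $A_1,\dots,A_n$.

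## 6 Examples

**The additive problem.** Let $A_j=E_{jj}$. Then $\kappa=1$. The matrices in (E1) have rank at most two, and those in (E2) have double eigenvalues, so $W$ is not exceptional. Hence almost every symmetric matrix with a given spectrum containing a multiple eigenvalue is determined by that spectrum and its off-diagonal entries. The word "almost" is needed: for $A_0=O$, every rearrangement of the eigenvalues gives a solution.

**Dependence on $n$.** In case (E1),
$$\|D_X\|_F^2=2\sum_i(e^{\mathrm T}x_i)^2\big(1-(e^{\mathrm T}x_i)^2\big)\le2 .$$
Thus $\nu(X)\ge\sqrt{(n-1)/2}$ for every $X$, and some power of $n$ is necessary in Lemma 3.

**Dependence on $\varepsilon$.** Let $n=3$, and let $W$ consist of the traceless matrices supported on the leading $2\times2$ block. If $\|X-I\|=O(\varepsilon)$, the third component of $D_XB$ is $O(\varepsilon^2\|B\|_F)$. So $\nu(X)$ is at least of order $\varepsilon^{-2}$, and the exponent of $L$ in (7) cannot be lowered.

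**Many multiple eigenvalues.** Take $m$ double eigenvalues, $c=(z,u)\in\mathbb R^{2m}$, and
$$B_a(c)=z_aI+\begin{bmatrix}u_a&2u_{a+1}\\2u_{a+1}&-u_a\end{bmatrix},\qquad u_{m+1}=0 .$$
In the given bases, $\|J^{-1}\|=1/\sqrt2$. After rotations through angles $\theta_a$, the components of $Jc$ are $z_a\pm(u_a\cos2\theta_a+2u_{a+1}\sin2\theta_a)$. Take $z=0$ and $u_m=1$, and choose $u$ to annihilate the first $m-1$ pairs. This gives
$$\|J^{-1}\|\ge2^{-1/2}\prod_{a<m}2|\tan2\theta_a| .$$
For uniform angles, $\log|\tan2\theta_a|$ has mean zero, so the right side is $2^{m-o(m)}$ in probability. Thus Theorem 3(b) does not extend to arbitrarily many multiple eigenvalues. Theorem 1 shows that a small rotation of the whole eigenvector matrix removes this exponential growth.

## 7 Concluding remarks

Under assumption (A), the inverse Jacobian matrix is polynomially bounded, relative to $\kappa$, with high probability after a small random rotation. Outside (E1) and (E2), a multiple eigenvalue also makes almost every solvable problem uniquely solvable. In that setting, the limit in Corollary 1(a) is almost surely the only solution.

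We do not claim that the powers of $n$ are optimal. Theorem 2 is qualitative: it does not bound how closely a distant parameter can approximate the prescribed spectrum, and it gives no method for finding the solution without an initial approximation.
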